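# A SINGLE PLANE FOR TWO LINEARLY INSEPARABLE SETS: PROPER LEARNING WITH MASSART NOISE FROM A SAMPLE NEARLY LINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

An unknown plane divides $N$ arbitrary rational points of $n$-dimensional space into two sets. Each point is then moved to the wrong set independently, with its own unknown probability, which is at most $\eta<1/2$. Given $\epsilon\in(0,1]$ and a positive lower bound $\beta$ on $1-2\eta$, a randomized polynomial-time method generates one plane that, with high probability, misclassifies at most $(1+\epsilon)\eta N+O(n(\epsilon^{-1}+\beta^{-3})\log^6N)$ points. The bound involves neither a margin nor the number of digits in the data. When all the probabilities equal $\eta$, the term $\eta N$ can be replaced by the least number of errors of any plane. It follows that, for each fixed $\eta<1/2$ and every distribution on rational points, a plane with error probability at most $\eta+\alpha$ can be learned in polynomial time from $\tilde O(n/\alpha^2)$ examples. The method solves many reweighted linear programs and reuses the same labels in all of them.

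KEY WORDS: Linear Programming, Misclassification Minimization, Massart Noise, Proper Learning

## 1 INTRODUCTION

Let $\mathcal A$ and $\mathcal B$ be two point sets in $R^n$ with $N$ points in all. Bennett and Mangasarian [4] showed that a suitably weighted linear program always yields a plane minimizing the average size of the violations. The quantity of real interest is the *number* of violations. Its minimum is NP-hard to approximate within any constant factor [1,3], so some assumption about the errors is needed.

We assume that the sets were separable until independent noise, of a rate that may vary from point to point, moved some points to the wrong set. This is known as Massart noise [30]. We ask for a polynomial-time method with three properties:

(i) It returns a single plane, whose error rate is essentially at most the bound $\eta$ on the noise rate.

(ii) Its error guarantee holds for every configuration of points and does not involve margins or numbers of digits.

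(iii) The guarantee takes effect once $N$ is nearly linear in $n$.

To our knowledge no earlier method has all three, even when the noise rate is the same at every point. That case was first solved by Blum, Frieze, Kannan and Vempala [5] and by Cohen [8], and the general case by Diakonikolas, Gouleakis and Tzamos [13]. Chen, Koehler, Moitra and Yau [7] obtained (i) for Massart noise, but the number of points they need grows polynomially with the number of digits. The methods of [15,16] have (ii), but they return a classifier made of many pieces and do not have (iii). The methods of [6,17] return a plane and need few points, but only under a margin assumption.

Chandrasekaran, Kontonis, Stavropoulos and Tian [6] asked whether about $n/\alpha^2$ examples suffice, without a margin, to reach error $\eta+\alpha$ efficiently. We show that they do for each fixed $\eta<1/2$, up to logarithmic factors, and that the classifier can be a plane. In the language of learning theory, the method is *proper*.

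As in [4], the choice of weights is decisive. We choose them so that no point dominates the linear program. Good weights depend on the plane being examined, and hence on the labels, and weights that depend on the labels may concentrate on the wrong ones. We deal with this by searching for the plane with a *guess* of the labels. The search ends with a good candidate or with at most $n+2$ inconsistent inequalities. Only these are checked against the actual labels, in a way that discloses very little about any one label.

Section 2 states the main result, Theorem 2.2, and constructs the weights. Section 3 shows how labels can be reused. Section 4 converts any labeling of the points that was obtained from little information about the noise into a plane that is almost as good. Section 5 obtains such a labeling by a variant of the multisurface method [29] and completes the proof. Section 6 compares the resulting guarantees with earlier ones.

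Our notation is as follows. The scalar product of two vectors is written $xy$. The $i$th row and column of a matrix $Q$ are $Q_i$ and $Q_{\cdot i}$, and $\|Q\|_F$ is its Frobenius norm. For a weight vector $c$, the diagonal matrix with diagonal $c$ is $C$. We write $t_+=\max\{t,0\}$. Logarithms are natural unless marked otherwise. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 2 A WEIGHTED LINEAR PROGRAM

DEFINITION 2.1. **(Noisy Separable Sets)** *Let $x_1,\dots,x_N$ be fixed rational points of $R^n$, not necessarily distinct. Let $s_i\in\{-1,1\}$ indicate the side on which $x_i$ lies of a fixed plane that contains none of the points. Let $\xi_1,\dots,\xi_N\in\{0,1\}$ be independent, with $\Pr(\xi_i=1)=\eta_i\le\eta$. The label of $x_i$ is $y_i=(1-2\xi_i)s_i$. The points labeled $1$ form $\mathcal A$ and the others form $\mathcal B$.*

The plane $wx=\gamma$ *misclassifies* $x_i$ if $y_i(wx_i-\gamma)\le0$. For $h\in\{-1,1\}^N$, the number of $i$ with $h_i\ne y_i$ is denoted by $\mathrm{err}(h)$.

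THEOREM 2.2. **(A single plane for every configuration)** *There is a randomized polynomial-time algorithm that takes the points, their labels, and rational numbers $\epsilon,\beta\in(0,1]$ and $\delta\in(0,1/2]$, and returns a plane $wx=\gamma$ with $w\neq0$. If the labels follow Definition 2.1 and $1-2\eta\ge\beta$, then with probability at least $1-\delta$, over the labels and the algorithm's coins, the plane misclassifies at most*

$$(1+\epsilon)\,\eta N+O\!\left(n\Big(\frac1\epsilon+\frac1{\beta^3}\Big)\log^6\frac N\delta\right)\tag{2.1}$$

*points.*

The weights of [4], which are constant on each set, cannot give such a guarantee.

EXAMPLE 2.3. **(One distant point)** On the line take $r$ copies of $1$, $r$ copies of $-1$, and the point $-4r$, with $s_i$ the sign of $x_i$. Suppose that only the last label is flipped. The mean $a=-3r/(r+1)$ of $\mathcal A$ is then smaller than the mean $b=-1$ of $\mathcal B$. The objective of the program of [4] is at least $2-w(a-b)$, and its minimum is below $2$ by [4, Theorem 2.5]. Every solution therefore has $w<0$ and misclassifies at least $r$ points. The plane $x=0$ misclassifies one.

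We now fix the conventions used in proving Theorem 2.2. Put

$$d=n+1,\qquad \Lambda=\lceil C_0\log(N/\delta)\rceil,$$

where $C_0\ge10$ is an absolute constant. We may assume that $d$, $\Lambda$, $1/\epsilon$ and $1/\beta$ are at most $N$, since otherwise (2.1) exceeds $N$. An event is *negligible* if its probability is at most $N^{O(1)}e^{-\Lambda}$, with an exponent independent of $C_0$. We exclude only $N^{O(1)}$ such events, so their total probability is at most $\delta$ when $C_0$ is large enough.

Let $X$ be an integer $N\times d$ matrix whose row $X_i$ is a positive multiple of $(x_i,-1)$. A plane corresponds to a vector $u=(w,\gamma)$. Put

$$H=1+\max_i\|X_i\|_1,\qquad R=9H^{d+1}/\beta .$$

The feasible system $s_iX_iu\ge1$, $1\le i\le N$, has a solution with $\|u\|_\infty\le H^d$ by Cramer's rule. Scaling it gives a vector $u^*$, independent of the noise, with $\|u^*\|_\infty\le R$ and $s_iX_iu^*\ge9H/\beta$ for all $i$.

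A *copy* of $X$ is a rational matrix $\tilde X$ in which any $d$ rows are independent and $\|\tilde X_i-X_i\|_1\le1/R$ for all $i$. Every copy satisfies

$$\|\tilde X_i\|_1\le H,\qquad s_i\tilde X_iu^*\ge 8H/\beta .\tag{2.2}$$

To find a copy, take $X+\theta W$ with $W_{ij}=i^{j-1}$. Each $d\times d$ minor is an integer polynomial in $\theta$ whose leading coefficient is a nonzero Vandermonde determinant. By Cauchy's root bound, every positive $\theta$ below a computable number of polynomial length will do. If $u$ is rational and $Xu$ has no zero entry, we can also arrange in polynomial time that $\tilde Xu$ and $Xu$ have the same signs.

Fix a copy and weights $c\ge0$, at least $d$ of them positive. Let $V(c)=\{C\tilde Xu:u\in R^d\}$ and let $P(c)$ be the orthogonal projector onto this $d$-dimensional space. For an estimate $z$ of the label vector we use the linear program

$$\max\{zv\mid v\in V(c),\ \|v\|_1\le1\}.\tag{2.3}$$

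When $\|v\|_1=1$ we have $yv=1-2\sum_i(-y_iv_i)_+$. So for $z=y$, problem (2.3) minimizes a normalized weighted sum of violations.

The null vector solves (2.3) exactly when $zC\tilde X=0$. For $z=y$, the rows $(x_i,-1)$, and the weights $1/|\mathcal A|$ and $1/|\mathcal B|$, this is the equal-means condition of [4, Theorem 2.5]. In the null case every feasible point is optimal. Hence (2.3) always has a solution with $\|v\|_1=1$.

DEFINITION 2.4. **(Flat Weights)** *The leverage of point $i$ is*

$$\ell_i=P(c)_{ii}=\max_{u\neq0}\frac{c_i^2(\tilde X_iu)^2}{\sum_jc_j^2(\tilde X_ju)^2}.\tag{2.4}$$

*The weights are $\tau$-flat if $\ell_i\le\tau$ for all $i$.*

The leverages sum to $d$. For $\tau$-flat weights and $P=P(c)$ we have

$$\|P_i\|_2\le\sqrt\tau,\qquad |P_{ij}|\le\tau,\qquad \|v\|_\infty\le\tau\|v\|_1\quad\text{for } v\in V(c).\tag{2.5}$$

The last inequality follows from $v=Pv$.

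Flat weights are a form of Forster's transform [22], which was applied to Massart noise in [15]. To *flatten $c$ to $\tau$* means to repeat the following step as long as possible: choose $i$ with $\ell_i>\tau$ and multiply $c_i$ by $\omega=1-1/(8\Lambda)$. Part (a) of the next lemma is essentially the reweighting theorem of [10]. The slowly rising thresholds in part (b) are modeled on [26].

LEMMA 2.5. **(Flattening)**

*(a) Let $\tau\le1$ and let $c$ have at least $3d/\tau$ positive entries, the smallest being $c_{\min}$. Flattening $c$ to $\tau$ changes at most $2d/\tau$ weights. No positive weight falls below $2^{-K}\sqrt\tau\,c_{\min}$, where $K$ is polynomial in the length of $\tilde X$. In particular, flattening takes polynomial time.*

*(b) Let $c$ be $\tau$-flat. Set its entries on a set $D$ to zero and flatten the result to $(1+1/\Lambda)\tau$, assuming that (a) applies to this flattening. The resulting weights $\bar c$ satisfy*

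$$\|P(\bar c)(I-P(c))\|_F^2\le3\Lambda\tau|D| .$$

*Proof.* By (2.4), lowering other weights cannot lower $\ell_i$. Multiplying $c_i$ by $\omega$ leaves $\ell_i$ at least $\omega^2$ times its previous value.

(a) Once $c_i$ has been changed, $\ell_i$ stays above $\omega^2\tau\ge\tau/2$. The leverages sum to $d$, so at most $2d/\tau$ weights are changed and at least $d$ positive weights are not. By Cramer's rule, each row of $\tilde X$ is a combination of $d$ rows with unchanged positive weights, with a coefficient vector of 2-norm at most $2^{K-1}$. Then (2.4) gives $\ell_i\le(2^{K-1}c_i/c_{\min})^2$. So $c_i$ is lowered only while it exceeds $2^{1-K}\sqrt\tau\,c_{\min}$.

(b) Let $J$ be the set of indices changed in flattening. Leverages outside $J\cup D$ do not decrease, and the total stays equal to $d$. So the new leverages on $J$ sum to at most the old leverages on $J\cup D$. Since $\omega^2(1+1/\Lambda)\ge1+1/(2\Lambda)$, this gives

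$$\Big(1+\frac1{2\Lambda}\Big)\tau|J|\le\tau(|J|+|D|),$$

that is, $|J|\le2\Lambda|D|$.

Write $P=P(c)$ and $\bar P=P(\bar c)$. Let $E$ be diagonal, with entries $\bar c_i/c_i$ where $c_i>0$ and $1$ elsewhere. The columns of $EP$ lie in $V(\bar c)$, so $(I-\bar P)P=(I-\bar P)(I-E)P$. Both projectors have rank $d$, and therefore

$$\|\bar P(I-P)\|_F^2=d-\mathrm{tr}(\bar PP)=\|(I-\bar P)P\|_F^2\le\|(I-E)P\|_F^2\le\tau|J\cup D|\le3\Lambda\tau|D|.\qquad∎$$

## 3 REUSING THE LABELS

For flat weights chosen without seeing the labels, (2.5) and Chernoff's bound show that the flipped points carry not much more than a fraction $\eta$ of $\|C\tilde Xu^*\|_1$. We need the same conclusion for weights computed from the labels.

We use the principle that differential privacy preserves statistical validity [18], in the posterior form of [27]. Keeping a separate account for each point follows [21,28], and charging only for tests that fire follows [9,28].

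DEFINITION 3.1. **(Stable Procedure)** *Consider a randomized procedure that sees $y$ only through a bounded number of operations of the following two kinds. Their parameters may depend on its coins and on earlier outcomes.*

- *A **measurement** of $Qy$ with noise level $\sigma$ returns $Qy+\sigma\zeta$, where $\zeta$ is a fresh standard Gaussian vector. It charges point $i$ the amount $\|Q_{\cdot i}\|_2^2/\sigma^2$.*
- *A **test** with parameters $a\in R^N$ and $b\in R$ fires with probability $\phi(ay-b)$, where $\phi(t)=1/(1+e^{-t})$. It charges point $i$ the amount $a_i^2$ if it fires, and nothing otherwise.*

*The coins and the outcomes form the record of the procedure. For $0<\kappa\le1$, the procedure is $\kappa$-stable if, on every run, each point is charged at most $\kappa^2/(48\Lambda)$ in total and each test has $\|a\|_\infty\le\kappa/(16\Lambda)$.*

We need a standard form of Chernoff's bound.

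LEMMA 3.2. *Let $I_1,\dots,I_T$ be indicators adapted to a filtration $(\mathcal F_t)$, and let $\pi_t=\mathbb E[I_t\mid\mathcal F_{t-1}]$. Let $p_t\in[0,\tau]$ be $\mathcal F_0$-measurable and let $0<\kappa\le1$. With probability at least $1-e^{-\Lambda}$,*

$$\sum_tp_tI_t\le(1+\kappa)\sum_tp_t\pi_t+\Lambda\tau/\kappa .$$

*Proof.* Put $a_t=\kappa p_t/\tau$. Since $e^{a_t}-1\le(1+\kappa)a_t$, each factor $\exp(a_tI_t-(1+\kappa)a_t\pi_t)$ has conditional mean at most $1$. Apply Markov's inequality to their product. ∎

THEOREM 3.3. **(A stable procedure cannot concentrate on the wrong labels)** *Let the labels follow Definition 2.1 and fix $\tau>0$. Let $p\in R^N$ be a function of the record of a $\kappa$-stable procedure, with $0\le p_i\le\tau$ and $\sum_ip_i\le1$. With probability at least $1-(1+N/\kappa)e^{-\Lambda}$,*

$$p\xi\le e^{3\kappa}\eta+\Lambda\tau/\kappa .$$

*Proof.* Let $y$ and $\bar y$ be two label vectors that differ only at $i$. We first show that every event $F$ concerning the record satisfies

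$$\Pr\nolimits_y(F)\le e^\kappa\Pr\nolimits_{\bar y}(F)+e^{-\Lambda}.\tag{3.1}$$

Put $\lambda=2\Lambda/\kappa\ge1$. For one operation, let $L$ be the logarithm of the ratio of the likelihoods of its outcome under $y$ and under $\bar y$. Let $\chi$ be its charge to $i$. We claim that, given the past,

$$\mathbb E_y\exp(\lambda L-12\lambda^2\chi)\le1.\tag{3.2}$$

For a measurement, $L$ is Gaussian with mean $2\chi$ and variance $4\chi$. Thus $\mathbb E_ye^{\lambda L}=e^{2\chi(\lambda+\lambda^2)}$, and (3.2) holds.

For a test, let $Z$ indicate firing and let $f=\Pr_y(Z=1)$. Put $t=a(\bar y-y)=\pm2a_i$ and $x=\lambda t$, so that $|x|\le1/4$. Then

$$L=-tZ+\log(1+f(e^t-1)),\qquad 12\lambda^2\chi=3x^2Z .$$

The left side of (3.2) is therefore

$$\big(1+f(e^t-1)\big)^\lambda\big(1+f(e^{-x-3x^2}-1)\big)\le\exp\Big(f\big[\lambda(e^t-1)+e^{-x-3x^2}-1\big]\Big).$$

We have $\lambda(e^t-1)\le x+x^2$. Also $\log(1-r)\ge-r-r^2$ for $|r|\le1/2$, and taking $r=x+x^2$ gives $e^{-x-3x^2}\le1-x-x^2$. The bracket is thus nonpositive, which proves (3.2).

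Multiplying over all operations and using the bound on the total charge, we get

$$\Pr\nolimits_y\Big(\sum L>\kappa\Big)\le\exp\Big(-\lambda\kappa+\frac{12\lambda^2\kappa^2}{48\Lambda}\Big)=e^{-\Lambda}.$$

This implies (3.1).

Now let the labels be random. The case $\eta=0$ is trivial, so assume $\eta>0$. Let $\pi_i$ be the conditional probability that $\xi_i=1$, given the record and $\xi_1,\dots,\xi_{i-1}$. Let $F$ be the event $\pi_i>e^{2\kappa}\eta$, and let $F_0$ and $F_1$ be its probabilities when $\xi_i$ is set to $0$ and to $1$.

Averaging (3.1) over the other labels, which are independent of $\xi_i$, gives $F_1\le e^\kappa F_0+e^{-\Lambda}$. Since $\Pr(F)$ is an average of $F_0$ and $F_1$, also $F_1\le e^\kappa\Pr(F)+e^{-\Lambda}$. Hence

$$e^{2\kappa}\eta\Pr(F)\le\Pr(F\text{ and }\xi_i=1)=\eta_iF_1\le\eta\big(e^\kappa\Pr(F)+e^{-\Lambda}\big),$$

so $\Pr(F)\le e^{-\Lambda}/\kappa$. Outside these $N$ events, all $\pi_i$ are at most $e^{2\kappa}\eta$. Apply Lemma 3.2 to $\xi_1,\dots,\xi_N$, with $\mathcal F_0$ generated by the record. ∎

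We next describe how to check a guess of the labels in a stable way. Keeping a public guess and correcting it when a test fires is due to [24,25]. By itself that device bounds only the *average* charge per point, which is not enough, because $C\tilde Xu^*$ may be concentrated on a small fraction of the points. We bound *every* charge by moving heavily charged points to a separate level.

**The audit.** Fix $\kappa\in(0,1]$ and put $\rho=\lceil5\Lambda/\sqrt\kappa\,\rceil$. We maintain a guess $z\in R^N$, initially $0$. Each point has a *level*, initially $1$, and a *counter*, initially $0$. An audit receives a list of vectors $q$ with

$$\|q\|_2\le1,\qquad\|q\|_\infty\le1/\rho .\tag{3.3}$$

For each listed $q$, each level $j\le\Lambda$ and each sign in turn, let $r$ be $\pm q$ with the entries outside level $j$ set to zero. Run the test that fires with probability

$$\phi\Big(\frac\Lambda\rho\big(r(y-z)-2\rho\big)\Big).$$

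If no test fires, the audit *passes*. At the first firing it *fails* and ends with these updates:

1. Replace $z$ by $z+\rho r$, and add $r_i^2$ to the counter of each point $i$.
2. Move each point whose counter is at least $2/\rho^2$ up one level, and reset its counter and its entry of $z$ to $0$.

A sequence of audits is *abandoned* if a point leaves level $\Lambda$ or if more than $2N$ audits fail.

LEMMA 3.4. **(Audits)** *Consider a sequence of audits with $N^{O(1)}$ adaptively chosen vectors in all.*

*(a) On every run, each point is charged at most $\kappa^2/(96\Lambda)$, and each test has $\|a\|_\infty\le\kappa/(16\Lambda)$.*

*(b) Outside a negligible event, the sequence is not abandoned, and whenever an audit passes, $|q(y-z)|\le3\rho\Lambda$ for every $q$ on its list.*

*Proof.* (a) Here $a=\Lambda r/\rho$, so $\|a\|_\infty\le\Lambda/\rho^2\le\kappa/(25\Lambda)$. A counter never exceeds $3/\rho^2$, and a point is tested on at most $\Lambda$ levels. Its total charge is therefore at most $3\Lambda^3/\rho^4\le3\kappa^2/(625\Lambda)$.

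(b) A test with $r(y-z)<\rho$ fires with probability at most $e^{-\Lambda}$. A test with $r(y-z)>3\rho$ stays silent with probability at most $e^{-\Lambda}$. Exclude these events. The bound for a passing audit follows by summing over the levels.

Let $n_j$ be the number of points that ever enter level $j$. Let $\Phi_j$ be the sum of $(y_i-z_i)^2$ over the points currently on that level. An entering point adds $1$ to $\Phi_j$, and a departing point does not increase it. A firing on level $j$ lowers it by at least

$$2\rho\,r(y-z)-\rho^2\|r\|_2^2\ge\rho^2 .$$

So level $j$ has at most $n_j/\rho^2$ firings. Each firing adds at most $1$ to the counters in total, and each promotion uses up at least $2/\rho^2$. Hence $n_{j+1}\le n_j/2$. It follows that $n_{\Lambda+1}\le N2^{-\Lambda}<1$ and that there are at most $2N/\rho^2$ firings. ∎

## 4 FROM A LABELING TO A PLANE

The idea of improving a plane on the set where it disagrees with another classifier, and the use of inverse margins as weights, are due to Chen, Koehler, Moitra and Yau [7]. The new point of the next theorem is that this can be done with one set of labels, at a loss nearly linear in $d$ and independent of the number of digits.

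THEOREM 4.1. **(Conversion to a plane)** *Let the labels follow Definition 2.1 with $1-2\eta\ge\beta$, and put $\kappa=\beta/48$. Let $h\in\{-1,1\}^N$ be computed without the labels, or from measurements that on every run charge each point at most $\kappa^2/(96\Lambda)$. In polynomial time one can generate a plane that, outside a negligible event, misclassifies at most*

$$\mathrm{err}(h)+O(d\Lambda^4/\beta^3)$$

*points.*

*Proof.* We use audits with this $\kappa$, and put $\tau=(\beta/(12\rho\Lambda))^2$. Then $1/\tau=O(\Lambda^4/\beta^3)$.

*Examining a candidate.* Let $u$ be a rational vector such that $Xu$ has no zero entry, and let

$$D=\{i:\operatorname{sign}(X_iu)\ne h_i\}.$$

If $|D|<3d/\tau$, we output $u$ and stop, and the theorem's bound holds.

Otherwise take a copy $\tilde X$ for which $\tilde Xu$ and $Xu$ have the same signs. Start from the weights $1/|\tilde X_iu|$ on $D$ and $0$ elsewhere, and flatten them to $\tau$. With the resulting weights $c$ and the current guess $z$, put

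$$v=C\tilde Xu,\qquad g=\Big(z-\frac\beta4\operatorname{sign}v\Big)C\tilde X,\qquad\text{so that}\qquad gu=zv-\frac\beta4\|v\|_1 .\tag{4.1}$$

If $gu\ge0$ we call $u$ *promising*. Otherwise we call $g$ a *cut*. In both cases the *checklist* of the examination consists of the rows of $P(c)/\sqrt\tau$. They satisfy (3.3), by (2.5) and because $\sqrt\tau\le1/\rho$. An examination does not look at the labels.

*A round.* Holding $z$ fixed, run the central-cut ellipsoid method [23, Theorem 3.2.1] from a ball containing the cube $\|u\|_\infty\le R+1$. We use it in the following form. The method asks queries $(\bar u,\theta)$ with $\theta>0$, whose number and lengths are bounded by a polynomial in $d$ and $\log R$, whatever the answers. Suppose that each query is answered by a vector $g$ such that $gu<0$ for some $u$ with $\|u-\bar u\|_1\le\theta$. Then at the end, the part of the cube satisfying $gu\ge0$ for all the answers $g$ has volume less than $1$.

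Given a query, shift the last coordinate of $\bar u$ by at most $\theta$ so that $Xu$ has no zero entry, and examine $u$. If $u$ is promising, stop the ellipsoid method and audit its checklist. Otherwise answer with the cut.

Suppose that no promising candidate appears. Then the system

$$\|u\|_\infty\le R,\qquad gu\ge\|g\|_1\quad\text{for every cut } g\tag{4.2}$$

is infeasible. Indeed, a solution would be the center of a cube of volume $2^d$ lying in the set whose volume is less than $1$. Using linear programming, delete cuts one at a time as long as (4.2) stays infeasible. By Helly's theorem at most $d+1$ cuts remain. Audit their checklists together.

If the audit fails, start a new round with the new guess. If it passes for a promising candidate, output that candidate. If it passes for a family of cuts, or if the audits are abandoned, output an arbitrary plane.

There are at most $2N+1$ rounds, and each audits at most $(d+1)N$ vectors. These numbers do not depend on the number of digits. The checklists have lengths bounded by a fixed polynomial in the input length. The guess is built from $O(N)$ of their vectors, so the running time is polynomial.

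*Consequences of a passing audit.* We work outside the negligible event of Lemma 3.4. If an audit passes, the weights behind each of its checklists satisfy $\|P(c)(y-z)\|_\infty\le3\rho\Lambda\sqrt\tau=\beta/4$. Hence

$$|(y-z)\hat v|\le\frac\beta4\|\hat v\|_1\qquad\text{for all }\hat v\in V(c).\tag{4.3}$$

Suppose first that it passes for a promising $u$. By (4.1) and (4.3), $yv\ge0$. By Lemma 2.5(a), $v_i=\operatorname{sign}(X_iu)$ for all but at most $2d/\tau$ indices of $D$. At the exceptional indices the two differ by at most $1$. Thus

$$\mathrm{err}(\operatorname{sign}Xu)-\mathrm{err}(h)=-\sum_{i\in D}y_i\operatorname{sign}(X_iu)\le 2d/\tau,$$

as required.

It remains to show that an audit of cuts does not pass. By Lemma 3.4(a), the whole procedure, including the computation of $h$, is $\kappa$-stable. For each of the at most $(2N+1)(d+1)$ audited cuts, put $v^*=C\tilde Xu^*$ and $p_i=|v_i^*|/\|v^*\|_1$. Put $p=0$ for a cut that does not occur. The vector $p$ is a function of the record, and $p_i\le\tau$ by (2.5). Outside a negligible event, Theorem 3.3 gives for all these cuts

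$$p\xi\le\eta+3\kappa+\Lambda\tau/\kappa\le\eta+\beta/8 .$$

Since $v_i^*$ has the sign $s_i$ wherever it is nonzero,

$$yv^*=(1-2p\xi)\|v^*\|_1\ge\frac{3\beta}4\|v^*\|_1 .$$

Let $\|\hat u-u^*\|_\infty\le1$ and $\hat v=C\tilde X\hat u$. By (2.2), $\|\hat v-v^*\|_1\le\frac\beta8\|v^*\|_1$. If the audit passed, (4.3) would give

$$g\hat u\ge y\hat v-\frac\beta2\|\hat v\|_1\ge\Big(\frac{3\beta}4-\frac\beta8-\frac{9\beta}{16}\Big)\|v^*\|_1>0 .$$

Minimizing over $\hat u$ shows that $gu^*\ge\|g\|_1$ for every retained cut. So $u^*$ would solve the infeasible system, a contradiction.

Finally, if the output $u=(w,\gamma)$ has $w=0$, replace it by a plane that has all the points on the corresponding side. ∎

## 5 A MULTISURFACE LABELING

The multisurface method [29] solves a linear program, removes points that its solution classifies, and repeats. The same plan underlies [5,13,15].

We solve (2.3) once for every point removed, and we cannot afford to measure the labels from scratch each time. Lemma 2.5(b) shows that removing a few points need not move $V(c)$ much, so we measure only the change. The binary schedule for doing so is adapted from [19].

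THEOREM 5.1. **(A stable labeling)** *Let the labels follow Definition 2.1, and let $\kappa$ be rational with $1/(100N)\le\kappa\le1$. There is a polynomial-time $\kappa$-stable procedure, using measurements only, whose output $h\in\{-1,1\}^N$ satisfies, outside a negligible event,*

$$\mathrm{err}(h)\le e^{4\kappa}\eta N+O(d\Lambda^6/\kappa).$$

*Proof.* Fix one copy $\tilde X$. The procedure works in phases. A phase starts with the set $S_0$ of the $M$ points whose $h_i$ has not yet been assigned. If $M<18d$, assign them all the value $1$ and stop.

Otherwise put $\tau=18d/M$, and let $\sigma$ be the least integer power of $2$ that is at least $41\Lambda^{5/2}\sqrt\tau/\kappa$. The phase has steps $t=0,1,\dots,\lfloor M/4\rfloor-1$, with active sets $S_0\supseteq S_1\supseteq\cdots$. Each step assigns exactly one value. The successive values of $M$ are therefore not random, and there are at most $\Lambda$ phases.

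For $t>0$, let $t^-$ be $t$ with its last nonzero binary digit set to zero. Let $k(t)$ be the number of nonzero binary digits of $t$. The *chain* of $t$ is $t,t^-,t^{--},\dots,0$, and it has at most $\Lambda$ members. Let $\Pi_t$ be the coordinate projector onto $S_t$, and put $D_t=S_{t^-}\setminus S_t$.

A point removed at the end of step $r$ lies in $D_t$ exactly when $t^-\le r<t$. There is at most one such $t$ for each value of $t-t^-$, and these values are powers of $2$. So

$$\text{each point lies in at most }\Lambda\text{ of the sets }D_t.\tag{5.1}$$

Step $t$ consists of the following operations.

1. *Weights.* Take the indicator vector of $S_0$ if $t=0$, and $\Pi_tc^{t^-}$ otherwise. Flatten it to $(1+1/\Lambda)^{k(t)}\tau/3$, a number between $\tau/3$ and $\tau$. Call the result $c^t$, and put
$$P^t=P(c^t),\qquad Q^0=P^0,\qquad Q^t=P^t(I-P^{t^-})(I-P^{t^{--}})\cdots(I-P^0).$$

2. *Measurements.* With noise level $\sigma$, measure $Q^t\Pi_ty$. If $t>0$, also measure $Q^r(\Pi_t-\Pi_{t^-})y$ for each $r$ in the chain of $t^-$. Round the entries of each outcome to multiples of $\sigma/N$. Multiply the first outcome by $P^t$, and each other outcome by the corresponding $P^r$. Let $z^t$ be the sum of these vectors, plus $z^{t^-}$ if $t>0$.

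3. *Assignment.* Find a solution $v$ of (2.3) for $c^t$ and $z^t$ with $\|v\|_1=1$. Draw an index $i$ with probability $|v_i|$ and set $h_i=\operatorname{sign}v_i$.

4. *Removal.* The *load* of a point $j$ is the sum of $\|Q^r_{\cdot j}\|_2^2$ over the steps $r\le t$ of this phase with $j\in S_r$. Form $S_{t+1}$ by removing $i$ and every point whose load exceeds $16\Lambda^2\tau$. Removed points that are still unassigned wait for the next phase.

*The steps are well defined.* Lemma 2.5 applies as long as $|S_t|\ge M/2=9d/\tau$. Suppose that this holds up to step $t$. By Lemma 2.5(b) and (5.1), the sum of all loads is at most

$$\sum_{r\le t}\|Q^r\|_F^2\le d+3\Lambda\tau\sum_{0<r\le t}|D_r|\le4\Lambda^2\tau M .$$

So at most $M/4$ points have been removed for their load. At most $M/4$ have been assigned, and hence $|S_{t+1}|\ge M/2$.

All positive weights are powers of $\omega$. Their exponents are polynomially bounded, by Lemma 2.5(a) applied along a chain. The procedure therefore runs in polynomial time.

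*The procedure is stable.* For matrices $A_1,\dots,A_m$ of operator norm at most $1$, telescoping gives

$$\|(I-A_1\cdots A_m)x\|_2\le\sum_l\|(I-A_l)x\|_2 .$$

Apply this to the factors $I-P^r$ in $Q^t$, with $x$ the $j$th unit vector. Together with (2.5), it gives $\|Q^t_{\cdot j}\|_2\le\Lambda\sqrt\tau$. So no load exceeds $17\Lambda^2\tau$.

The measurements of the vectors $Q^t\Pi_ty$ charge a point its load divided by $\sigma^2$. The other measurements of step $t$ charge only points of $D_t$. Such a point was active throughout the chain of $t^-$, so these measurements charge it at most the same amount again. By (5.1), the charge to any point in one phase is at most

$$\frac{(1+\Lambda)17\Lambda^2\tau}{\sigma^2}\le\frac{34\kappa^2}{41^2\Lambda^2}\le\frac{\kappa^2}{48\Lambda^2}.$$

Summing over the phases proves $\kappa$-stability.

*The linear programs are accurate.* By induction along the chain,

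$$z^t=\sum_rQ^r\Pi_ty+f^t,$$

where $r$ runs over the chain of $t$ and $f^t$ is a sum of at most $\Lambda^2$ error vectors. Each error vector has the form $P^r(\sigma\zeta+\varrho)$. Here $\varrho$ is a rounding error with $\|\varrho\|_2\le\sigma$, and $P^r$ was fixed before the Gaussian vector $\zeta$ was drawn. By (2.5), outside a negligible event all entries of all these vectors are at most $\sigma\sqrt\tau(1+\sqrt{2\Lambda})$ in absolute value. Hence

$$\|f^t\|_\infty=O(\Lambda^5\tau/\kappa).$$

The sum over the chain telescopes:

$$\sum_rQ^r=I-(I-P^t)(I-P^{t^-})\cdots(I-P^0).$$

So $P^t\sum_rQ^r\Pi_t=P^t\Pi_t=P^t$. It follows that $z^tv=yv+f^tv$ for all $v\in V(c^t)$.

*Few assignments disagree with the labels.* Let $v^*$ be $C^t\tilde Xu^*$ scaled to have 1-norm one, and let $p_i=|v_i^*|$. The solution $v$ in operation 3 satisfies

$$yv\ge yv^*-2\|f^t\|_\infty=1-2p\xi-2\|f^t\|_\infty .$$

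Given the labels and everything before the draw, the assigned value disagrees with the label with probability $(1-yv)/2$. By (2.5) and Theorem 3.3, outside a negligible event this probability is, at every step, at most

$$p\xi+\|f^t\|_\infty\le e^{3\kappa}\eta+O(\Lambda^5\tau/\kappa).$$

Since $M\tau=18d$ in every phase, these probabilities sum to at most $e^{3\kappa}\eta N+O(d\Lambda^6/\kappa)$. Apply Lemma 3.2 with unit weights, and add the at most $18d$ final assignments. ∎

*Proof of Theorem 2.2.* Apply Theorem 5.1 with $\kappa_1=\min\{\epsilon,\beta\}/100$, so that $e^{4\kappa_1}\le1+\epsilon$. Each point is charged at most

$$\frac{\kappa_1^2}{48\Lambda}\le\frac{(\beta/48)^2}{96\Lambda}.$$

So Theorem 4.1 applies to the resulting $h$, with the same labels. Adding the two bounds gives (2.1).

The algorithm uses $N^{O(1)}$ rounded measurements, tests and random indices. Each can be simulated with fair coins in polynomial time, within total variation distance $e^{-\Lambda}$. This changes the probability of failure by a negligible amount. ∎

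When the noise rate is the same everywhere, the plane can be compared with the best plane for the given sets.

COROLLARY 5.2. **(Approximate misclassification minimization)** *In Theorem 2.2 suppose that $\eta_i=\eta$ for all $i$. Let $\mathrm{OPT}$ be the least number of points misclassified by any plane. In polynomial time one can generate a plane that, with probability at least $1-\delta$, misclassifies at most*

$$(1+\epsilon)\,\mathrm{OPT}+O\big(n(\epsilon^{-1}+\beta^{-3})\log^6(N/\delta)\big)$$

*points.*

*Proof.* The minimum is attained by a plane containing none of the points, and such planes produce at most $2N^n$ sign vectors [11]. For each of these, the number of errors is a sum of independent indicators with some mean $m\ge\eta N$. Put $\Delta=\log(4N^n/\delta)$. By Chernoff's bound, with probability at least $1-\delta/2$ every such sum is at least

$$m-\sqrt{2m\Delta}\ge(1-\epsilon/3)\eta N-3\Delta/(2\epsilon).$$

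Apply Theorem 2.2 with $\epsilon/3$ and $\delta/2$, and use $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

COROLLARY 5.3. **(Proper learning)** *Let examples be drawn independently from any distribution on the rational points of $R^n$. Let each be labeled by an unknown halfspace, and let the label of $x$ be flipped independently with an unknown probability $\eta(x)\le\eta<1/2$. Given rational $\eta$ and $\alpha,\delta\in(0,1/2]$, and with $\beta=1-2\eta$, a sample of size*

$$N=O\!\left(\Big(\frac{\eta n}{\alpha^2}+\frac n{\alpha\beta^3}\Big)\log^6\frac n{\alpha\beta\delta}\right)\tag{5.2}$$

*suffices to generate, with probability at least $1-\delta$, a halfspace whose error probability on a new example is at most $\eta+\alpha$. The time is polynomial in the length of the sample and the parameters.*

*Proof.* Given the sampled points, the labels follow Definition 2.1, since the target plane can be shifted slightly off the sample. Apply Theorem 2.2 with $\delta/2$ and $\epsilon=\alpha/(4(\eta+\alpha))$. For a large enough constant in (5.2), the error rate $\hat r$ of the resulting halfspace on the sample is at most $\eta+\alpha/2$.

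By the relative deviation inequality of Vapnik and Chervonenkis [2], with probability at least $1-\delta/2$ every halfspace has true error

$$r\le\hat r+\sqrt{\hat r\Delta}+\Delta,\qquad \Delta=O\big((n\log N+\log(1/\delta))/N\big).$$

Our choice of $N$ makes $\Delta\le\alpha^2/(16(\eta+\alpha))$, so $r\le\eta+\alpha$. ∎

## 6 COMPARISONS

The table lists polynomial-time methods that reach error probability $\eta+\alpha$. Here $b$ is the number of digits of a point, and $\mu$ is the margin of points normalized to the unit ball. Dependence on $\delta$ is omitted.

| Method | One plane | Margin needed | Number of examples |
|---|---|---|---|
| Diakonikolas, Gouleakis, Tzamos [13] | no | no | $\mathrm{poly}(n,b,1/\alpha)$ |
| Chen, Koehler, Moitra, Yau [7] | yes | no | $\mathrm{poly}(n,b,1/\alpha)$ |
| Diakonikolas, Kane, Tzamos [15,16] | no | no | $\mathrm{poly}(n,1/\alpha)$ |
| Chandrasekaran *et al.* [6]; Diakonikolas, Zarifis [17] | yes | yes | $\tilde O(1/(\mu^2\alpha^2))$ |
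| Corollary 5.3 | yes | no | $\tilde O(\eta n/\alpha^2+n/(\alpha\beta^3))$ |

The bound (5.2) is nearly linear in $n$ for every $\eta<1/2$. It is $\tilde O(n/\alpha^2)$ whenever $\alpha=O(\beta^3)$, and in particular for fixed $\eta$. When $\eta\le\min\{\alpha,1/4\}$ it is $\tilde O(n/\alpha)$. This matches, up to logarithms, the number of examples needed with no noise and unlimited computation [20].

Two features of the guarantee appear to be the price of polynomial time. There are statistical query lower bounds against reaching error below $\eta$ under general Massart noise [14]. There are also such bounds against a subquadratic dependence on $1/\alpha$ at a constant noise rate [12].

These comparisons are theoretical. The constants and logarithmic factors have not been optimized, and the method has not been implemented. Its running time, unlike its error bound, depends on the number of digits.

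## 7 CONCLUSIONS

When two sets are inseparable because of independent label noise of rate at most $\eta$, with $\eta$ bounded away from one half, linear programming can generate in polynomial time a single plane that, with high probability, makes at most $(1+\epsilon)\eta N+\tilde O(n/\epsilon)$ errors. This holds for every configuration of rational points. For a uniform noise rate, the same bound holds with the true minimum number of errors in place of $\eta N$.

Flat weights keep any single point from controlling a linear program. Measurements and audits keep those weights from concentrating on the wrong labels, and Helly's theorem keeps the number of digits out of the error bound. We do not know whether the factor $\beta^{-3}$ can be reduced, or whether the same guarantee can be had without randomization.
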